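# Lower bounds for the splitting self-adaptive step size on linear split feasibility problems with one dominant singular value

Claude

*Autonomous unpublished manuscript*

**Abstract**

The splitting self-adaptive step size of Tang, Zhu and Yu is computed without the norm $L$ of the linear operator. We study how the iteration count depends on $L$ for a linear equation with one dominant singular value and an arbitrary affine constraint. Suppose that the two relaxation sequences are prescribed, are bounded away from zero, and have sum uniformly below one. Then order $L\log(1/\varepsilon)$ iterations are necessary and sufficient for accuracy $\varepsilon$. This holds in probability over a random starting point, for $\log(1/\varepsilon)$ up to a small power of $L$, with constants independent of the dimension. The threshold one is sharp for both bounds. Above it, there is a constraint for which order $L^2\log(1/\varepsilon)$ iterations are needed. For constant parameters with sum exactly one, the same constraint gives a count that is bounded in $L$.

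**MSC:** 90C25; 47J25; 65F10

**Keywords:** split feasibility problem; self-adaptive step size; lower bound; iteration complexity

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, where $C,Q$ are closed convex sets and $A$ is a bounded linear operator. Byrne's CQ algorithm [2] solves it with a step size determined by $\|A\|$. López *et al.* [3] and Zhao and Yang [4] avoided this norm by using step sizes of Polyak's type [5].

Tang, Zhu and Yu [6] gave the two kinds of constraints separate step sizes. Their iteration for the SFP is

$$x^{k+1}=x^k+\rho_1^k(P_Cx^k-x^k)+\rho_2^k\frac{\|d^k\|^2}{\|A^*d^k\|^2}A^*d^k,\qquad d^k=P_QAx^k-Ax^k,\tag{1}$$

where the last term is zero if $d^k=0$. They proved weak convergence for consistent problems when both parameter sequences stay in a compact subset of $(0,1)$. Their numerical examples use $\rho_1^k=\rho_2^k=0.9$ and random matrices with entries in $[0,1]$. Such matrices typically have one singular value far above the others.

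Earlier work on speed concerns a single step size. He *et al.* [7] constructed orbits on which Polyak's step is as slow as the best fixed step, and showed that under-relaxation makes these orbits unstable. Relaxed and other irregular gradient methods have been observed to be fast and chaotic [8–10]. Kalousek [11] obtained the Chebyshev rate with random step lengths tuned to the extreme eigenvalues. None of these results gives the iteration count of (1) from a typical starting point.

In this paper, $C$ is an affine subspace, $Q$ is a point, and $A$ has one dominant singular value $L$. Let $\theta\in[0,1]$ be the squared length of the component of its right singular vector normal to $C$. The estimate in [6] gives $O(L^2\log(1/\varepsilon))$ iterations. We prove the following.

- If $\theta\rho_1^k(1+\rho_2^k)<(2-\rho_1^k)(1-\rho_2^k)$ uniformly, the count from a random start has exact order $L\log(1/\varepsilon)$ in probability, for $\log(1/\varepsilon)$ up to a small power of $L$. This holds for every prescribed schedule allowed in [6] that satisfies the condition, even one tuned to $A$ and $C$.
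- The condition holds for all $\theta$ exactly when $\rho_1^k+\rho_2^k<1$. For a suitable hyperplane $C$, the upper bound fails above this line and the lower bound fails on it.
- For constant parameters with $\theta\rho_1\rho_2>(2-\rho_1)(1-\rho_2)$, the count has order $L^2\log(1/\varepsilon)$ on an open set of starting points.

With one step size, the dominant coordinate approximately follows the scalar map $z\mapsto(1-\rho)z-\rho/z$. This is a relative of Boole's transformation [12], and it appears for Polyak's step with an underestimated optimal value in [13]. In (1), $P_C$ need not commute with $A^*A$, and we obtain a nonautonomous map of the plane instead. We use invariant cones and bounded distortion along curves, as in the method of standard pairs [14]. The main new ingredient is a telescoping inequality (Lemma 2.4) that controls expansion, distortion and coupling to the other coordinates at once.

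Section 2 contains the assumptions and lemmas. Section 3 proves the matching bounds, and Section 4 shows that the threshold is sharp. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Let $H$ be a real Hilbert space. After translating a solution to the origin, $C\subseteq H$ is a closed linear subspace and $Q=\{0\}$. Put $N=I-P_C$ and $T=A^*A$. We assume throughout:

**(A1)** $T=L^2vv^*+S$, where $\|v\|=1$, $Sv=0$ and $0\le S\le\chi I$. The form $h(x)=\langle Sx,x\rangle$ satisfies $h(y)\ge\|y\|^2$ on $Y=C\cap v^\perp\ne\{0\}$.

**(A2)** $\rho_1^k,\rho_2^k\in[\delta,1-\delta]$ for some $\delta>0$.

The solution is then unique. Since (1) is unchanged when $A$ is rescaled, the constant one in the lower bound on $h$ is a normalization. Set

$$\theta=\|Nv\|^2,\qquad k_\varepsilon=\min\{k:\|x^k\|\le\varepsilon\},\qquad\Lambda=\log(1/\varepsilon).$$

Positive constants $c,K$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $\delta,\theta,\chi$. We always take $L$ large in terms of these three numbers.

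For one step, write $\sigma=\rho_1^k$ and $\rho=\rho_2^k$. The step is the homogeneous map

$$F(x)=x-\sigma Nx-\gamma Tx,\qquad\gamma=\rho\langle Tx,x\rangle/\|Tx\|^2.$$

**Lemma 2.1** ([6, inequality (12)]) *With the last term omitted if $Tx=0$,*

$$\|F(x)\|^2\le\|x\|^2-2\sigma(1-\sigma)\|Nx\|^2-2\rho(1-\rho)\frac{\langle Tx,x\rangle^2}{\|Tx\|^2}.$$

We have the orthogonal decomposition $H=Y\oplus V\oplus W$, where $V=\operatorname{span}\{v,Nv\}$ and $W=C^\perp\cap v^\perp$. The operator

$$M=I-\sigma N-\rho vv^*$$

preserves it, and equals $I$ on $Y$ and $(1-\sigma)I$ on $W$. Since $N+vv^*\ge cI$ on $Y^\perp$, we have $\|M|_{Y^\perp}\|\le1-c$. Together with (A1), the same inequality gives $N+T\ge cI$. Lemma 2.1 therefore yields

$$\|x^k\|\le e^{-ck/L^2}\|x^0\|.\tag{2}$$

Call $x$ *normalized* if $h(P_Yx)=1$. Let $x^+$ be the normalized positive multiple of $F(x)$; a superscript $+$ marks quantities evaluated there. We use the coordinates

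$$y=P_Yx,\qquad f=x-y,\qquad p=P_Wx,\qquad z=L\langle x,v\rangle,\qquad u=Lz.$$

The *gain* of a step is $\max\{0,\log(\|P_Yx\|/\|P_YF(x)\|)\}$.

**Lemma 2.2** *There is a constant $\bar\eta>0$ such that, for normalized $x$ with $\|f\|\le\bar\eta$,*

$$\text{gain}\lesssim L^{-2}+(1+u^2)^{-1}.\tag{3}$$

*If also $|u|\ge1/\bar\eta$, then*

$$x^+=Mx-u^{-1}\big(\rho v+\mathcal E(y,f,u^{-1})\big).\tag{4}$$

*Here $\mathcal E$ is smooth, its derivatives up to order three are $O(1)$, and $\mathcal E(y,0,0)=0$.*

*Proof* We have $\chi^{-1/2}\le\|y\|\le1$, $Tx=uv+Sx$ and $P_YF(x)=y-\gamma P_YSx$. Moreover, $\gamma\lesssim L^{-2}+u^{-2}$ and

$$\gamma\|Sx\|\le\gamma\|Tx\|\le\rho\|x\|\le(1-\delta/2)\|y\|.$$

This proves (3). Put $\iota=1/u$ and

$$\tilde\gamma=u\gamma=\rho\,\frac{\langle f,v\rangle+\iota h(x)}{1+\iota^2\|Sx\|^2}.$$

Then

$$F(x)=Mx-\iota\big(\rho h(x)v-\iota\tilde\gamma\|Sx\|^2v+\tilde\gamma Sx\big).$$

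Both $\tilde\gamma$ and $h(x)-1=2\langle Sy,f\rangle+h(f)$ vanish at $(f,\iota)=(0,0)$. The normalizing factor $h(y-\gamma P_YSx)^{-1/2}$ differs from one by $\iota\tilde\gamma$ times a smooth function with bounded derivatives. This proves (4). □

We may decrease $\bar\eta$ below. In particular, we assume $\|\mathcal E\|\le1$. Until the end of Section 3, we also assume:

**(A3)** $(2-\rho_1^k)(1-\rho_2^k)-\theta\rho_1^k(1+\rho_2^k)\ge\delta$ for all $k$.

Put $\mu=(1-\theta)\sigma$, $\nu=\theta\sigma$ and $m=1-\rho-\nu$. Then (A3) reads $m(2-\mu)-\mu\nu\ge\delta$, so $m\ge\delta/2$.

Suppose first that $0<\theta<1$, and let $q=L\langle x,v-Nv/\theta\rangle$. The pair $(z,q)$ gives coordinates on $V$, and $q=0$ at $v$. In these coordinates, $M$ acts by

$$z'=mz+\nu q,\qquad q'=\mu z+(1-\mu)q=\frac\mu m z'+\lambda q,\qquad\lambda=1-\mu-\frac{\mu\nu}m.\tag{5}$$

By (A3), there is a constant $a\in(0,1/2]$ with $m,\nu,\mu,1-\mu\ge a$ and $|\lambda|\le1-a$. Define

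$$\beta=a^2/4,\qquad w_1=z,\qquad w_2=q+\beta z,\qquad\Delta=\min_{-\beta\le s\le2/a}|q-sz|.$$

If $\theta\in\{0,1\}$, then $V=\mathbb Rv$ and $z'=mz$. In that case we use only $w_1=z$ and put $\Delta=0$.

In all cases, the $w$-coordinates of $Mx-\rho v/u$ are

$$\sum_jm_{ij}w_j-\frac{b_i}z,\qquad\text{with }m_{ij},b_i\in[\alpha,1/\alpha],\tag{6}$$

for a constant $\alpha\in(0,1/2]$. This follows by substituting $q=w_2-\beta w_1$ in (5); we have $b_1=\rho$ and $b_2=\beta\rho$. We also take $\alpha$ so small that $\|M|_{Y^\perp}\|\le1-\alpha$.

**Lemma 2.3** *There is a constant $D$ such that, for small $\bar\eta$, every step (4) preserves the inequality $\Delta\le D$.*

*Proof* We may assume $0<\theta<1$. It suffices to prove $\Delta^+\le(1-a/2)\Delta+O(1)$.

Let $z\ge1$; the case $z\le-1$ is symmetric. Then $(z^+,q^+)=(z',q')+O(1)$, and $\Delta$ is Lipschitz. If $q\ge-az/2$, then $0\le q'\le2z'/a$, so $\Delta(z',q')=0$. Otherwise $\Delta=|q|-\beta z\ge(1-a/2)|q|$, and (5) gives

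$$\Delta(z',q')\le|\lambda q|\le(1-a/2)\Delta.$$

Now let $|z|<1$. Then $|z'|\le\Delta+O(1)$ and $|q'|\le(1-a)\Delta+O(1)$. By (4), $|q^+-q'|\le\beta|z^+-z'|$ for small $\bar\eta$. Hence

$$\Delta^+\le\max\{0,|q^+|-\beta|z^+|\}\le|q'|+\beta|z'|\le(1-a/2)\Delta+O(1).\qquad\square$$

Fix

$$n=\left\lfloor\frac{\log L}{20\log(1/\alpha)}\right\rfloor,\qquad\ell=(1-\alpha^4)^{n/6},$$

so that $L^{-1/120}\le\ell\le L^{-c}$. For a $C^2$ curve $x(t)$ of normalized points, dots denote derivatives in $t$, and

$$G=\min_i\frac{\dot w_i}{\max\{|w_i|,\alpha/2\}},\qquad B=G+\frac1\ell,\qquad Z=\frac{\dot z}{|z|}.$$

**Definition 2.1** Given a constant $\Gamma$, the curve is *$\eta$-admissible* at $t$ if

(i) $\Delta\le D$, $\|f\|\le\eta$ and $G\ge\ell$;

(ii) $\dot w_i\le\Gamma\dot w_j$ and $|\ddot w_i|\le\Gamma B\dot w_i$ for all $i,j$;

(iii) $\|y^{(j)}\|\le B^j$ and $\|p^{(j)}\|\le\eta B^j$ for the derivatives of order $j=1,2$.

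**Lemma 2.4** *The constants $\Gamma\ge4/\alpha^2$, $\bar\eta$ and $c_0>0$ can be chosen so that the following holds. Suppose that a curve is $\eta$-admissible at $t$, with $\eta(B/G)^2\le\bar\eta$ and $|u|\ge2/(\alpha\eta)$. Then its normalized image is $\eta$-admissible at $t$, and*

$$G^+\ge G+\frac{c_0Z}{1+z^2},\qquad G\le Z\lesssim G^+.\tag{7}$$

*Proof* We choose $c_0$, then $\Gamma$, then $\bar\eta$. In this proof, $o(1)$ denotes a quantity tending to zero uniformly with $\bar\eta$, for fixed $\Gamma$. Put $\omega=1/(1+z^2)$. Lemma 2.3 and the estimate

$$\|f^+\|\le(1-\alpha)\|f\|+2/|u|\le\eta\tag{8}$$

give the first two parts of (i).

By definition $G\le Z$, so $U=ZB/G$ is at least $\max\{Z,B\}$. We have $|z|\le\eta L$ and $|u|^{-1}\le\eta$. Thus, for $j\le2$, the $j$th derivatives of $y$, $f$ and $u^{-1}$ are at most $U^j$, $\eta U^j$ and $|u|^{-1}U^j$, respectively, up to factors depending on $\Gamma$. Since $\mathcal E(y,0,0)=0$, the error $e=u^{-1}\mathcal E$ in (4) satisfies

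$$\|e^{(j)}\|\le K_\Gamma\frac{\eta U^j}{L|z|}=o(1)\frac{Z^j}{L|z|},\qquad j=0,1,2.\tag{9}$$

By (6),

$$w_i^+=\sum_jm_{ij}w_j-\frac{b_i+o(1)}z,\qquad\dot w_i^+=\sum_jm_{ij}\dot w_j+(b_i+o(1))\frac Z{|z|}.$$

Consequently,

$$\dot w_i^+\le4\alpha^{-2}\dot w_j^+,\qquad\dot w_i^+\ge\frac{\alpha Z}{2\omega|z|}\ge\alpha Z.\tag{10}$$

The terms $m_{i1}z$ and $-b_i/z$ have opposite signs, whereas their derivatives are both positive. Using also $\dot w_2\ge G|w_2|$, we obtain

$$\dot w_i^+-G|w_i^+|\ge\frac{\alpha(Z-G)}{|z|}+2\alpha G\min\{|z|,|z|^{-1}\}-o(1)\frac Z{|z|}.$$

If $|z|\le\alpha/4$, then $G\le Z/2$. Otherwise the minimum is at least $\alpha^2/(16|z|)$. In both cases the right side is at least $\alpha^3Z/(16|z|)$.

Since $\Delta\le D$, we have $|w_i|\lesssim1+|z|$ and $|w_i^+|\lesssim1/(\omega|z|)$, with constants independent of $\Gamma$. Hence $\dot w_i^+\ge(G+c_0\omega Z)|w_i^+|$ for a constant $c_0\le1$. Together with (10), this proves the first inequality in (7) and completes (i). It also gives $Z\lesssim G^+$ when $|z|\le1$. When $|z|>1$, (ii) and $|w_i|\lesssim|z|$ give $Z\lesssim G$.

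Differentiating once more, and using (9), $B\le U$ and (10), we find

$$|\ddot w_i^+|\le\Gamma B\dot w_i^++\frac{3Z^2}{\alpha|z|}\le\big(\Gamma B+6\alpha^{-2}\omega Z\big)\dot w_i^+.$$

With $\Gamma=6/(\alpha^2c_0)$, this proves (ii).

Finally, $(1+z^2)/(L|z|)\le2\eta$. Thus (9) and (7) give

$$\|e^{(j)}\|\le o(1)\eta\omega Z^j\le\eta\big((B^+)^j-B^j\big),\qquad j=1,2.$$

As $y^+=y-P_Ye$ and $p^+=(1-\sigma)p-P_We$, this proves (iii). □

The next lemma produces admissible curves. We write $O_2$ for a bound that holds for a function and its first two derivatives.

**Lemma 2.5** *On an interval where $|t|\lesssim1$, let*

$$x(t)=\bar x+tv+t^2\bar y+O_2(1/L),\qquad\|P_Yx(t)\|\gtrsim1.$$

*Assume that $\|\bar x\|,\|\bar y\|\lesssim1$, that $\bar y\in Y\oplus W$, and that either $\bar y=0$ or $\|P_Y\bar y\|\gtrsim1$. Apply $n$ steps whose parameters do not depend on $t$.*

*Outside a set of measure $O(\ell^{1/5}\log L)$, the interval splits into intervals of length $\ell$ on which the normalized image, suitably oriented, is $\ell^5$-admissible. On these intervals the $n$ steps have total gain $O(1/L)$.*

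*Proof* Let $\Pi_j$ be the product of the first $j$ operators $M$. Write the $w$-coordinates of $\Pi_j(\bar x+tv+t^2\bar y)$ as $Ld_{ij}(t-t_{ij})$. By (6), $d_{ij}\ge\alpha^{j+1}$ and $\alpha^2\le d_{1j}/d_{2j}\le\alpha^{-2}$. Each $t_{i,j+1}$ is an average of $t_{1j},t_{2j}$ with weights at least $\alpha^4/2$. Hence, for $j\le n$,

$$d_{ij}\ge\alpha L^{-1/20},\qquad|t_{ij}|\lesssim1,\qquad|t_{1n}-t_{2n}|\lesssim\ell^6.$$

Put

$$g(t)=h\big(P_Y(\bar x+t^2\bar y)\big)\asymp1,\qquad\psi(t)=\frac{t-t_{1n}}{\sqrt{g(t)}}.$$

The polynomial $2g^{3/2}\dot\psi=2g-(t-t_{1n})\dot g$ is either a constant $\gtrsim1$ or a quartic with leading coefficient $-2h(P_Y\bar y)$. Discard all $t$ within $\ell^{1/5}$ of one of its complex roots or of some $t_{1j}$, $j\le n$. On the remaining set,

$$|\psi|\gtrsim\ell^{1/5},\qquad|\dot\psi|\gtrsim\ell^{4/5},\qquad\psi=O_2(1).$$

Cut this set into intervals of length $\ell$ and discard the remainders. The total discarded measure is as stated.

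Suppose that $\|x\|\lesssim1$ and that $s=\langle x,v\rangle$ satisfies $|s|\ge L^{-1/10}$. Then

$$F(x)-Mx=(\rho-L^2\gamma)sv-\gamma Sx,\qquad L^2\gamma=\rho\frac{1+h(x)/(Ls)^2}{1+\|Sx\|^2/(L^2s)^2},$$

so $F(x)-Mx=O_2(L^{-3/2})$ as a function of $x$. On the retained intervals $d_{1j}|t-t_{1j}|\ge2L^{-1/10}$. Since $\|M\|\le1$, induction shows that the $j$th iterate is $\Pi_jx(t)+O_2(jL^{-3/2})$. The total gain is therefore $O(1/L)$.

After normalization, the $n$th iterate satisfies

$$w_i=Ld_{in}\big(\psi+O_2(\ell^6)\big),\qquad y=O_2(1),\qquad f=O_2(\ell^6).$$

Its slope $q/z$ is within $O(\ell^5)$ of the slope of $\Pi_nv$, which lies in $[0,1/a]$ by (5). Hence $\Delta=0$. Orient the interval so that $\dot\psi>0$. Then $G\gtrsim\ell^{4/5}$ and $|\ddot w_i|/\dot w_i\lesssim\ell^{-4/5}$, and (i)–(iii) follow for large $L$. □

## 3 Matching bounds for the splitting self-adaptive step size

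In this section, we determine the order of the iteration count under (A3). The parameters may depend on $A$, $C$ and $\bar x$, but not on the random variable $\xi$.

**Theorem 3.1** *Assume* (A1)–(A3), *with parameter sequences prescribed in advance. Let $x^0=\bar x+\xi v$, where $\|\bar x\|\le1$, $\|P_Y\bar x\|\ge\delta$, and $\xi$ is uniform on $(-1,1)$. There are $c,K,L_0>0$, depending only on $\delta,\theta,\chi$, such that*

$$\mathbb P\Big(\frac{L\Lambda}r\le k_\varepsilon\le rL\Lambda\Big)\ge1-\frac Kr-K\Lambda L^{-c}\tag{11}$$

*for all $L\ge L_0$, $0<\varepsilon\le\delta/2$ and $r\ge1$.*

*Proof* A *seed* is an $\ell^5$-admissible curve on an open interval $\mathcal I$ of length $\ell$, reached at a fixed iteration and carrying a probability density $\varphi$ whose logarithm is 1-Lipschitz. By Lemma 2.5, the orbit lies on a seed after $n$ steps, except with probability $O(L^{-c})$.

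In Steps 1–4 we condition on a seed and count time from it. Subscripts now denote time.

*Step 1: expansion.* Put $k_*=\lceil\log^3L\rceil$. Let $\eta_j=\ell^5$ for $j<k_*$ and $\eta_j=\bar\eta/4$ for $j\ge k_*$. Define

$$\tau'=\min\{j:|u_j|\le2/(\alpha\eta_j)\}.$$

Lemma 2.4 applies for $j<\min\{k_*,\tau'\}$, since $\eta_j(B_j/G_j)^2\le4\ell$.

Let $R=2/\sqrt\alpha$. While the lemma applies, $\log(1+L\|f_j\|)$ lies in $[0,\log(1+L)]$. By (8) and $L\|f_j\|\ge|z_j|$, it decreases by at least $\alpha/4$ when $|z_j|>R$. Otherwise it increases by at most $\log(1+2/|z_j|)$. On any such range of times, therefore,

$$k-i\lesssim\log L+\sum_{i\le j<k,\ |z_j|\le R}\log(1+2/|z_j|).\tag{12}$$

Each summand is $O(\log L)$. Thus, if $\tau'\ge k_*$, at least $c\log^2L$ indices $j<k_*$ have $|z_j|\le R$. By (7), each multiplies $G$ by at least $1+c_0/(1+R^2)$. Hence $G_{k_*}\ge L^2$, and $B_j\le2G_j$ from then on. Lemma 2.4 and (12) consequently remain valid up to time $\tau'$.

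*Step 2: distortion.* Let $J$ be a component of the open set $\{t:\tau'\ge k,\ |z_k|<2R\}$. On $J$, all $z_j$ with $j\le k$ are increasing. By (7) and admissibility,

$$Z_j\lesssim G_k\lesssim\dot z_k\quad(j<k),\qquad|\ddot z_k|/\dot z_k\lesssim\dot z_k+1/\ell.$$

Integration shows that $\log\dot z_k$ and each $\log|z_j|$, $j<k$, oscillate on $J$ by at most a constant $K_1$. Define

$$\tau=\min\{j:|u_j|\le4e^{K_1}/(\alpha\eta_j)\}\le\tau'.$$

If $J$ meets $\{\tau\ge k\}$, then $|u_j|\ge4/(\alpha\eta_j)$ throughout $J$ for $j<k$. By continuity, $|z_k|=2R$ at each endpoint of $J$ that lies in $\mathcal I$. So either $J$ shares an endpoint with $\mathcal I$, or it is *complete*, meaning that $z_k(J)=(-2R,2R)$.

For a complete component and a Borel set $E\subseteq[-R,R]$,

$$\mathbb P(t\in J,\ z_k\in E)\asymp|E|\,\mathbb P(J).\tag{13}$$

In particular, a proportion $\gtrsim1/L$ of $J$ has $\tau'=k$. These subsets are disjoint for different pairs $(k,J)$, and so

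$$\sum_k\ \sum_{J\text{ complete at time }k}\mathbb P(J)\lesssim L.\tag{14}$$

*Step 3: waiting time and gain.* At each time there are at most two incomplete components meeting $\{\tau\ge k\}$. On them $\dot z_k\gtrsim\ell$, while $\varphi\asymp1/\ell$. Together with (13), this gives $\mathbb P(\tau<k_*)\lesssim k_*\ell^{-7}/L$. Hence the event

$$\mathcal G=\{\tau\ge k_*,\ \operatorname{dist}(t,\partial\mathcal I)\ge1/L\}$$

has probability at least $1-\ell$.

For $k\ge k_*$, every component has length $O(L^{-2})$. Those meeting $\mathcal G\cap\{\tau\ge k\}$ are therefore complete. Write $\pi_k(E)=\mathbb P(\mathcal G,\ \tau\ge k,\ z_k\in E)$. By (13) and (14),

$$\pi_k(E)\lesssim|E|\quad(k\ge k_*),\qquad\sum_{k\ge k_*}\pi_k(E)\lesssim L|E|.\tag{15}$$

The function $\log(1+2/|z|)$ is integrable on $[-R,R]$. Thus (15) and (12), with $i=k_*$, give

$$\mathbb E[\tau;\mathcal G]\lesssim L,\qquad\mathbb P(\mathcal G,\ \tau\le k)\lesssim k/L.\tag{16}$$

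On $\mathcal G$, the steps before $k_*$ have total gain at most $\ell$, by (3). For the later steps, use (3), (15), (16) and $\int_{\mathbb R}(1+L^2z^2)^{-1}dz=\pi/L$. We obtain

$$\mathbb E\Big[\sum_{j<k,\ j\le\tau}\text{gain}_j;\ \mathcal G\Big]\lesssim\min\{1,k/L\}+\ell.\tag{17}$$

*Step 4: the next seed.* Fix a complete component $J$ at time $k\ge k_*$. The set $J\cap\mathcal G\cap\{\tau=k\}$ is an interval, because each earlier $z_j$ is monotone and has constant sign on $J$. On this interval $|u_k|\lesssim1$ and $h(x_k)\ge1/2$. By Lemma 2.1, the next step multiplies the norm of the actual iterate by at most $1-c$.

Use $u=u_k$ as the parameter. Since $B_k\lesssim\dot z_k$, admissibility gives

$$\|\dot x_k\|\lesssim\dot z_k,\qquad\|\ddot x_k\|+|\ddot z_k|\lesssim\dot z_k^2.$$

Also $\|P_Vx_k\|\lesssim1/L$, because $\Delta\le D$. Hence $x_k=x_*+O_2(1/L)$ as a function of $u$, for a fixed $x_*\in Y\oplus W$ with $h(x_*)\asymp\|Sx_*\|\asymp1$. It follows that

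$$F(x_k)=(I-\sigma N)x_*-\rho h(x_*)\frac{uv+Sx_*}{u^2+\|Sx_*\|^2}+O_2(1/L).$$

Multiply this by $(u^2+\|Sx_*\|^2)/(\rho h(x_*))$, which does not affect normalized iterates, and take $-u$ as the parameter. The resulting curve satisfies the hypotheses of Lemma 2.5, with

$$\bar y=\frac{(I-\sigma N)x_*}{\rho h(x_*)}.$$

The required lower bound on its $Y$-component follows from (3).

The lemma gives new admissible curves at time $k+1+n$. The conditional density of $u$ is proportional to $\varphi/\dot z_k$. Its logarithmic derivative has absolute value at most

$$\frac{1+|\ddot z_k|/\dot z_k}{L\dot z_k}\lesssim\frac1L,$$

so these curves are seeds. By (13) and (14), the discarded parameters, summed over all $(k,J)$, have probability $O(\ell^{1/5}\log L)$.

*Step 5: conclusion.* Call the passage from one seed to the next a *stage*. It *fails* if the parameter is outside $\mathcal G$ or is discarded in Step 4, and no further stage is then begun. Conditionally on its seed, a stage fails with probability $O(L^{-c})$. By (16), its expected duration on the event of success is $O(L)$.

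The norms $\|x^k\|$ never increase, and each successful stage multiplies them by at most $1-c$. Hence $O(\Lambda)$ successful stages reach accuracy $\varepsilon$. A union bound and Markov's inequality give

$$\mathbb P(k_\varepsilon>rL\Lambda)\lesssim1/r+\Lambda L^{-c}.$$

For the lower bound, put $k=L\Lambda/r$ and let $\mathcal N$ be the number of stages begun by time $k$. By (16), each stage has conditional probability at least $1/2$ of either failing or lasting more than $cL$ steps. This can happen for at most $1+k/(cL)$ of the stages counted by $\mathcal N$. Thus $\mathbb E\mathcal N\lesssim1+k/L\lesssim\Lambda$.

The probability that one of these stages fails is therefore $O(\Lambda L^{-c})$. By (17) and Lemma 2.5, the expected total gain up to time $k$, on the event of no failure, is

$$\lesssim(1+k/L)\big(\min\{1,k/L\}+\ell\big)\lesssim\Lambda/r+\ell\Lambda.$$

On the other hand, $k_\varepsilon\le k$ requires total gain at least $\log(\delta/\varepsilon)\gtrsim\Lambda$. Markov's inequality completes the proof. □

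The left side of (A3) is at least $2(1-\rho_1^k-\rho_2^k)$, with equality when $\theta=1$. This gives a condition that does not involve the constraint.

**Corollary 3.2** *Assume* (A1) *and* (A2), *with prescribed sequences satisfying $\rho_1^k+\rho_2^k\le1-\delta$. Then the conclusion of Theorem 3.1 holds for every $\theta\in[0,1]$.*

## 4 Sharpness of the threshold for the splitting self-adaptive step size

In this section, we drop (A3). We first show that the rate (2) can be attained.

**Theorem 4.1** *Assume* (A1) *and* (A2), *and let $L$ be large. In each of the following cases,*

$$\|x^k\|\ge e^{-Kk/L^2}\|P_Yx^0\|>0\quad\text{for all }k.$$

(i) *$C=v^\perp$, $\rho_1^k+\rho_2^k\ge1+\delta$ for all $k$, and $L|\langle x^0,v\rangle|\ge\sqrt\chi\,\|P_Yx^0\|>0$. The parameters may be chosen adaptively.*

(ii) *$0<\theta<1$, the parameters are constant with $\theta\rho_1\rho_2>(2-\rho_1)(1-\rho_2)$, and $x^0$ lies in a certain nonempty open cone within angle $O(1/L)$ of $Y$. Here the constants, including the lower bound on $L$, may also depend on $\rho_1,\rho_2$.*

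*Proof* (i) The normalized starting point has $|z|\ge1$. Whenever $|z|\ge\delta$,

$$\rho+\frac\rho{2z^2}\le L^2\gamma=\rho\frac{1+z^2}{z^2+\|Sy\|^2/L^2}\le1+\delta^{-2}.$$

Thus $P_YF(x)=(I-\gamma S)y$ satisfies $h(P_YF(x))\le1$, and the gain is $O(L^{-2})$. Moreover,

$$|z^+|\ge(\sigma+L^2\gamma-1)|z|\ge\delta|z|+\frac\delta{2|z|}\ge\delta.$$

The assertion follows by induction.

(ii) On $Y^\perp$, consider the odd map $\Phi(X)=MX-\rho v/\langle X,v\rangle$. Put

$$g=\langle(I+M)^{-1}v,v\rangle>0,\qquad X_*=\sqrt{\rho/g}\,(I+M)^{-1}v.$$

Then $\langle X_*,v\rangle=\sqrt{\rho g}$, $\Phi(X_*)=-X_*$, and

$$\Phi'(X_*)=I-\sigma N-(\rho-1/g)vv^*.$$

The Sherman–Morrison formula gives

$$\frac1g=\Big(\frac{1-\theta}2+\frac\theta{2-\sigma}\Big)^{-1}-\rho.$$

The hypothesis is therefore equivalent to $\rho-1/g>0$. As with $M$, the self-adjoint operator $\Phi'(X_*)$ then has norm less than one on $Y^\perp$. Hence $\Phi$ maps a small ball about either of $\pm X_*$ into a strictly smaller ball about the other.

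If $Lf$ lies in one of these balls, then $|z|\asymp1$, and (4) gives $Lf^+=\Phi(Lf)+O(1/L)$. For large $L$, the union of the two open balls is thus invariant. By (3), every step has gain $O(L^{-2})$. The required cone consists of the points whose normalization has $Lf$ in this union. □

For the random start of Theorem 3.1, the condition on $x^0$ in (i) holds with probability $1-O(1/L)$. Together with (2), it gives $k_\varepsilon\asymp L^2\Lambda$ for all $\varepsilon\le\delta/2$. So the upper bound of Corollary 3.2 fails above the line $\rho_1+\rho_2=1$. The lower bound already fails on that line.

**Theorem 4.2** *Assume* (A1) *with $C=v^\perp$. Let the parameters be positive constants with $\rho_1+\rho_2=1$. Fix $S$, $\varepsilon>0$, and $x^0=s_0v+y_0$ with $s_0\ne0$ and $0\ne y_0\in Y$. Then $k_\varepsilon$ is bounded as $L\to\infty$.*

*Proof* One step sends $sv+y$ to

$$-\rho s\,\frac{L^2h(y)-\|Sy\|^2}{L^4s^2+\|Sy\|^2}\,v+(y-\gamma Sy).$$

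As $L\to\infty$, the second component tends to $y$, and $L^2$ times the coefficient of $v$ tends to $-\rho h(y)/s$. Applying the formula again shows that $F^2$ converges, locally uniformly on $\{s\ne0,\ y\ne0\}$, to

$$(s,y)\mapsto\Big((1-\vartheta)s,\ y-\rho\vartheta\frac{h(y)}{\|Sy\|^2}Sy\Big),\qquad\vartheta=\frac{s^2}{s^2+\rho^2h(y)^2/\|Sy\|^2}.$$

This map preserves that set and multiplies $\|y\|^2$ by at most $1-\rho\vartheta/\chi$. Also, $s^2/(s^2+\|y\|^2)\le\vartheta<1$.

Suppose that $\sum_j\vartheta_j<\infty$ along its orbit. Then $s_j$ has a nonzero limit, so $\vartheta_j$ is bounded away from zero, a contradiction. Hence the sum diverges and the orbit tends to zero. Choose $j$ for which its norm is below $\varepsilon$. Then $k_\varepsilon\le2j$ for all large $L$. □

## 5 Examples

We apply the theorems to the parameters $\rho_1^k=\rho_2^k=0.9$ used in [6].

**Example 5.1** Let $H=\mathbb R^3$, $A=\operatorname{diag}(L,1,1)$ and $C=\{x:\sqrt\theta\,x_1+\sqrt{1-\theta}\,x_2=0\}$. Table 1 lists the proved orders as $L\to\infty$, for fixed small $\varepsilon$.

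**Table 1 Iteration counts in Example 5.1**

| Position of $C$ | Starting point | Order of $k_\varepsilon$ |
|---|---|---|
| $0\le\theta<11/171$ | random, as in Theorem 3.1 | $L$, in probability |
| $11/81<\theta<1$ | unit vector in the cone of Theorem 4.1(ii) | $L^2$ |
| $\theta=1$ | random, as in Theorem 3.1 | $L^2$, with probability $1-O(1/L)$ |

**Example 5.2** Let $C=v^\perp$. Merge the two step sizes into one, of the type used in [4]:

$$x^{k+1}=x^k-0.9\,\frac{\langle T'x^k,x^k\rangle}{\|T'x^k\|^2}T'x^k,\qquad T'=N+T=(L^2+1)vv^*+S.$$

This is (1) for the operator $(T')^{1/2}$ and the constraint set $H$. For fixed small $\varepsilon$, Theorem 3.1 with $\theta=0$ gives order $L$ iterations in probability. From the same random start, the split iteration needs order $L^2$. Thus splitting the step size can square the iteration count.

## 6 Conclusions

For linear problems with one dominant singular value, the line $\rho_1+\rho_2=1$ is a sharp threshold for the splitting self-adaptive step size. Below it, every prescribed schedule satisfying our uniform bounds takes order $\|A\|\log(1/\varepsilon)$ iterations from a random start, for every affine constraint, in the accuracy range of Theorem 3.1. Above it, the quadratic bound implied by [6] cannot be improved in general, even for random starts.

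For $0<\theta<1$, we have not determined the behavior between the conditions of Theorem 3.1 and Theorem 4.1(ii). The results do not cover several dominant singular values, or nonaffine sets such as the balls and boxes tested in [6]. The lower bounds concern iteration (1), not all methods for the SFP.

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
3. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
4. Zhao, JL, Yang, Q: A simple projection method for solving the multiple-sets split feasibility problem. Inverse Probl. Sci. Eng. **21**, 537-546 (2013)
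5. Polyak, BT: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**, 14-29 (1969)
6. Tang, Y, Zhu, C, Yu, H: Iterative methods for solving the multiple-sets split feasibility problem with splitting self-adaptive step size. Fixed Point Theory Appl. (2015)
7. He, C, Gao, W, Jiang, B, Udell, M, Zhang, S: New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231
8. Pronzato, L, Wynn, HP, Zhigljavsky, AA: Dynamical Search. Chapman & Hall/CRC, Boca Raton (2000)
9. Raydan, M, Svaiter, BF: Relaxed steepest descent and Cauchy-Barzilai-Borwein method. Comput. Optim. Appl. **21**, 155-167 (2002)
10. van den Doel, K, Ascher, U: The chaotic nature of faster gradient descent methods. J. Sci. Comput. **51**, 560-581 (2012)
11. Kalousek, Z: Steepest descent method with random step lengths. Found. Comput. Math. **17**, 359-422 (2017)
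12. Adler, RL, Weiss, B: The ergodic infinite measure preserving transformation of Boole. Isr. J. Math. **16**, 263-278 (1973)
13. Orabona, F, D'Orazio, R: New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219
14. Chernov, N, Markarian, R: Chaotic Billiards. Am. Math. Soc., Providence (2006)
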